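\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\indent\bf Theorem}[section]
\newtheorem{lemma}{\indent\bf Lemma}[section]
\newtheorem{cor}{\indent\bf Corollary}[section]
\newenvironment{proof}{\par{\bf Proof.}}{\hfill$\Box$\bigskip}
\newenvironment{proofof}[1]{\par{\bf Proof of #1.}}{\hfill$\Box$\bigskip}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qm}{q_{\max}}
\newcommand{\dist}[1]{\langle #1\rangle}

\begin{document}

\title{Occupancy phases and metastability of homogeneous queueing systems under max-weight scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One server transmits from $n$ statistically identical queues under the max-weight rule, with ties resolved in favor of longer queues. The model is Markovian. Packets reach each queue at rate $\lambda<1$, and each channel offers a rate $nR$, redrawn independently at rate $n$, where $R$ has peak value $1$. For on/off channels the total equilibrium occupancy stays bounded as $n\to\infty$, and the same has been predicted for general $R$. We show that this is true at every load if and only if $P(1/2\le R<1)=0$. Otherwise, at all loads close enough to $1$, the occupancy is of order $n$ and the system is metastable. If $P(R\ge 1-s)$ varies regularly at $s=0$ with index $\alpha>0$, then as $n\to\infty$ and then $\lambda\to1$ the mean length of each queue is asymptotic to $\kappa_\alpha/(1-\lambda)$, where $\kappa_\alpha=\int_0^1(1+s^\alpha)^{-1}ds-1/2$.
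\end{abstract}

\section{Introduction}

A base station that serves many users over fading channels must decide, at each transmission, between a long queue and a good channel. The standard answer is the {\em max-weight} policy, which selects a queue with the largest product of length and current rate. This paper studies how many packets the policy leaves waiting when the number of users is large. We find that channels with several rates behave very differently from on/off channels, even when all users are statistically identical and their channels are independent.

For on/off channels max-weight is the longest connected queue (LCQ) policy of Tassiulas and Ephremides~\cite{TE}, and its mean total occupancy is bounded uniformly in the number $n$ of queues~\cite{GMT,Neely}. With several rates max-weight remains throughput optimal~\cite{Andrews}. For fixed $n$ and finitely many channel states it is also optimal in heavy traffic, under a resource pooling condition~\cite{ES,Stolyar}. The general upper bound on its occupancy at load $\lambda$ has order $n/(1-\lambda)$. Neely~\cite{Neely} showed that growth in $n$ can be unavoidable in slotted multi-rate systems, under any policy, because short queues cannot fill a slot. That effect is absent when packets leave one at a time. In the latter setting Alanyali and Dashouk~\cite{AD} obtained the limit of LCQ as $n\to\infty$, and Dieker and Suk~\cite{DS} refined their results on sampled variants of the policy. For max-weight with a general random rate $nR$, the introduction of~\cite{AD} asserts that the longest queue tends to one packet in equilibrium whenever $P(R>\lambda)>0$. It also predicts that the total occupancy resembles a birth-death process with birth rate $\lambda$ and death rates $E[\max\{R_1,\dots,R_j\}]$.

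We consider this question for bounded $R$, normalized to have peak value $1$, so that $\lambda<1$ is the load. Channel rates are redrawn at the points of a Poisson process of rate $n$, and ties go to the longer queue. This model coincides with that of~\cite{AD} for on/off channels, and it has the predicted death rates as long as no queue holds two packets.

We prove the prediction for $\lambda\le1/2$, and we show that it holds for all $\lambda<1$ if and only if
\[P(1/2\le R<1)=0.\]
In every other case the total occupancy is of order $n$ at all loads close enough to $1$, although a threshold policy keeps it bounded. At any load, each limit of the equilibrium is a mixture of finitely many explicit {\em phases}. In a nonempty phase almost every queue holds $K-1$ or $K$ packets for some $K\ge1$, a bounded number hold $K+1$, and none holds more. If there are finitely many rates and the second best is $r$, then the longest queue tends to $\lfloor 1/(1-r)\rfloor$ as $n\to\infty$ and then $\lambda\to1$.

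Our main result concerns rates that vary continuously near their peak. Suppose that $P(R\ge1-s)$ is regularly varying at $0$ with index $\alpha>0$. Let $\lambda\to1$ with $n\ge(1-\lambda)^{-\zeta}$ for some $\zeta>1+\alpha$. Then the total equilibrium occupancy is asymptotic to
\[\kappa_\alpha\,\frac{n}{1-\lambda},\qquad\text{where}\qquad \kappa_\alpha=\int_0^1\frac{ds}{1+s^\alpha}-\frac12 .\]
Thus the general upper bound has the exact order in both $n$ and $\lambda$. If $R$ has a continuous positive density near its peak, the constant is $\kappa_1=\ln2-1/2$, whatever the rest of the distribution. In that case, for fixed $\lambda$ close to $1$, every integer queue length up to about $0.298/(1-\lambda)$ is also metastable: a system started there remains nearby for a time exponential in $n$.

The cause is a feedback loop. When many queues hold $K$ packets, arrivals constantly create queues with $K+1$ packets. Max-weight serves these at rates as low as $K/(K+1)$, although a nearly perfect channel is available elsewhere. The lost capacity can exceed $1-\lambda$, and then the queues with $K$ packets fail to drain. A related loss of channel diversity makes max-weight unstable when flows arrive and depart, as van de Ven, Borst and Shneer~\cite{VBS} discovered. Metastability caused by wasted capacity is well known in loss networks~\cite{GHK,OT}; see also~\cite{AFRT}.

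The description of the phases rests on the separation of time scales used in~\cite{AD}, which follows Kurtz~\cite{Kurtz}. Such an argument cannot tell which phase carries the equilibrium, since that depends on exponentially rare transitions between phases. For this purpose we enclose the average queue length between two exponential means of the queue lengths. After a small correction for the fast variable, each mean obeys a one-dimensional drift inequality in every state of the relevant range, however atypical. The classical scale function method then locates the equilibrium.

Section~\ref{sec.model} specifies the model. Section~\ref{sec.fixed} treats a fixed load, and Section~\ref{sec.heavy} treats loads near capacity. Section~\ref{sec.final} discusses consequences and the questions that remain open.

\section{Queueing Model}\label{sec.model}

Let $R$ take values in $[0,1]$, and assume that $G(s)=P(R\ge1-s)$ is positive for every $s>0$. Let $M_j$ be the maximum of $j$ independent copies of $R$, with $M_0=0$ and $M_\infty=1$.

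The state is the vector $\bq=(q_1,\dots,q_n)$ of queue lengths. Each queue receives an independent Poisson stream of rate $\lambda\in(0,1)$, and we write $\eps=1-\lambda$. Scheduling instants form a Poisson process of rate $n$. At each instant fresh independent copies $R_1,\dots,R_n$ of $R$ are drawn, and an index $I$ that maximizes $q_iR_i$ is selected. Ties are resolved first in favor of longer queues and then uniformly at random. If $q_I>0$, a packet leaves queue $I$ with probability $R_I$. The generator is therefore $n\cL$, where
\[\cL F(\bq)=\frac\lambda n\sum_{i=1}^n\bigl(F(\bq+\be_i)-F(\bq)\bigr)+E\bigl[R_I\bigl(F(\bq-\be_I)-F(\bq)\bigr);\,q_I>0\bigr].\]
Here $P$ and $E$ refer to one draw of the channels in a given state. The symbols $P_n$ and $E_n$ refer to the system of size $n$, which is in equilibrium unless an initial state is specified. Transition rates quoted in proofs are those of $\cL$; they add up to at most $2$.

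The system is {\em monotone}. Indeed, if $\bq\le\bq'$ and $q_i=q_i'$, then any draw that selects $i$ in $\bq'$ also selects it in $\bq$. Two systems driven by the same randomness therefore stay ordered, even if some arrivals to the smaller one are discarded.

As in~\cite{AD}, let $m_k$ count the queues with at least $k$ packets and let $u_k=m_k/n$. Put $\qm=\max_iq_i$ and
\[s_k=\sum_{l>k}u_l,\qquad x=s_0=\frac1n\sum_iq_i,\qquad \sigma_{k+1}=E[R_I;\,q_I\ge k+1],\qquad k\ge0 .\]
Thus $x$ is the average queue length, and
\begin{equation}\label{eq.s}
\cL(ns_k)=\lambda u_k-\sigma_{k+1}.
\end{equation}
For $K\ge0$ define $\theta_K=K/(K+1)$, $p_K=P(R\ge\theta_K)$ and
\[d_K(j)=E[M_j;\,M_j\ge\theta_K],\qquad h_K(j)=E[1-M_j;\,M_j\ge\theta_K].\]
The sequence $d_K(j)$ is positive for $j\ge1$ and increases to $1$. For $K\ge1$ we have $h_K\le d_K/K$, and we set
\[z_K(j)=d_K(j)+h_K(j)=1-(1-p_K)^j .\]

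These quantities describe the competition between adjacent queue lengths. Given $K$, let $M$ be the best rate among the $m_{K+1}$ queues with more than $K$ packets, and let $M'$ be the best rate among the $m_K$ queues with at least $K$ packets. Then $q_IR_I\ge\max\{(K+1)M,KM'\}$. If $m_{K+1}\ge1$ and $M\ge\theta_K$, then $q_I\ge K+1$ and $R_I\le M$. Moreover, in a nonempty system $R_I$ is at least the rate of any longest queue. It follows that
\begin{gather}
P(q_I\le K)\le(1-p_K)^{m_{K+1}},\label{eq.low}\\
\sigma_{K+1}\ge d_K(1)\ \text{ if }m_{K+1}\ge1,\qquad \sigma_{K+1}\ge d_K(m_{K+1})\ \text{ if }m_{K+2}=0.\label{eq.top}
\end{gather}
Suppose that $m_{K+2}=0$, $m_K\to\infty$ and $m_{K+1}\to j\in\mathbb Z_+\cup\{\infty\}$ along a sequence of states. Then $M'\to1$ in probability, and so
\begin{equation}\label{eq.lim}
\sigma_{K+1}\to d_K(j),\qquad\text{and}\qquad\sigma_1\to1-h_K(j)\ \text{ if }K\ge1 .
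\end{equation}
Hence $h_K(j)$ is the capacity lost by favoring the $j$ longest queues.

\begin{lemma}\label{lem.mom}
If $\eps_n=1-\lambda/E[M_n]$ is positive, then the system is ergodic. Moreover $E_n[\qm]\le C/\eps_n$ and $E_n[x^3]\le C/\eps_n^3$, where $C$ depends only on $E[R]$.
\end{lemma}

\begin{proof}
Let $\Psi=E[q_IR_I]$. Comparison with the best channel gives $\Psi\ge xE[M_n]$, and comparison with a longest queue gives $\Psi\ge\qm E[R]$. For $V=\sum_iq_i^2$ we obtain
\[\cL V\le\lambda(2x+1)+1-2\Psi\le2-2\eps_n\Psi .\]
Foster's criterion yields ergodicity and $E_n[\Psi]\le1/\eps_n$. Next, $\cL V^2\le16V+2-4\eps_nV\Psi$. Since $V/n\le\qm^2$, this implies
\[n^{-1}\cL V^2\le C'\eps_n^{-2}-2\eps_nE[R]\,(V/n)^{3/2}.\]
The last bound of the lemma follows in the same way, because $x^2\le V/n$.
\end{proof}

\section{Phases at a fixed load}\label{sec.fixed}

For $K\ge0$ and $0\le\nu<1$ let $\pi_{K,\nu}$ be the equilibrium distribution of the birth-death process with birth rate $\nu$ and death rate $d_K(j)$ at state $j$. For $K\ge1$ let $\gamma_K(\nu)$ be the corresponding mean loss of capacity. That is,
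\[\pi_{K,\nu}(j)\propto\frac{\nu^j}{d_K(1)\cdots d_K(j)},\qquad\gamma_K(\nu)=\sum_j\pi_{K,\nu}(j)h_K(j).\]
The distribution predicted in~\cite{AD} is $\pi_{0,\lambda}$. The mean of $d_K$ under $\pi_{K,\nu}$ is $\nu$, so $\gamma_K(\nu)\le\nu/K$. Define the set of phases by
\[\Phi=\{0\}\cup\bigl\{K-1+v:\ K\ge1,\ 0<v<1,\ \gamma_K(\lambda v)=1-\lambda\bigr\}.\]
This set is finite: only $K<\lambda/(1-\lambda)$ can contribute, and each $\gamma_K$ is analytic on $[0,1)$ with $\gamma_K(0)=0$.

\begin{theorem}\label{thm.phase}
Fix $\lambda<1$ and regard each $m_k$ as an element of the compact space $\mathbb Z_+\cup\{\infty\}$. The equilibrium laws of $(x,\{u_k\},\{m_k\})$ are tight as $n\to\infty$. Under any limit law $x\in\Phi$ almost surely. Furthermore, with $K=\lceil x\rceil$ and $v=x-K+1$,
\[u_k=1\ \text{ for }k<K,\qquad u_K=v,\qquad m_{K+2}=0,\]
and the conditional distribution of $m_{K+1}$ given $x$ is $\pi_{K,\lambda v}$.
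\end{theorem}

The proof uses a barrier that lies just above every integer. For $k\ge0$ put
\[C_k=1/d_{k+1}(1),\qquad w_k=s_k+C_ks_{k+1},\qquad\delta_k=\eps/(2C_k).\]

\begin{lemma}\label{lem.gap}
Given $k\ge0$ and $\delta>0$, for all large $n$ we have $\cL(nw_k)\le-\eps/4$ in every state with $\delta\le w_k\le\delta_k$.
\end{lemma}

\begin{proof}
By (\ref{eq.s}) and $u_{k+1}\le w_k$, the drift is at most $1-\eps/2-\sigma_{k+1}-C_k\sigma_{k+2}$. We apply (\ref{eq.top}). If $m_{k+2}\ge1$ then $C_k\sigma_{k+2}\ge1$. Otherwise $m_{k+1}=nw_k\ge n\delta$, and $\sigma_{k+1}\ge d_k(m_{k+1})\ge1-\eps/4$ for large $n$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm.phase}}
Lemma~\ref{lem.mom} shows that $\qm$ is tight. Pass to a subsequence along which $\qm$ and all $u_k,m_k,s_k,\sigma_k$ converge jointly in distribution. We keep the same symbols for the limits and denote their expectation by $E_\infty$. Tightness of $\qm$ preserves the relation $s_k=\sum_{l>k}u_l$. If $F$ is a bounded smooth function of finitely many $s_k$, with bounded derivatives, then stationarity and (\ref{eq.s}) give
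\begin{equation}\label{eq.stat}
E_\infty\Bigl[\sum_k\frac{\partial F}{\partial s_k}\,(\lambda u_k-\sigma_{k+1})\Bigr]=0 .
\end{equation}

Let $\psi$ be smooth and nondecreasing, with $\psi(0)=0$, $\psi(\delta_k)=1$ and $\psi'$ compactly supported in $(0,\delta_k)$. Stationarity gives $E_n[\psi'(w_k)\cL(nw_k)]=O(1/n)$, so $E_\infty[\psi'(w_k)]=0$ by Lemma~\ref{lem.gap}. Since $\psi$ is arbitrary, $w_k\notin(0,\delta_k)$ almost surely in the limit.

Now take $F=\psi(w_k)u_l$ in (\ref{eq.stat}), where $1\le l\le k$. The term with $\psi'$ vanishes. On the event $w_k>0$ we have $u_{k+1}>0$, and hence $\sigma_l=\sigma_{l+1}$ by (\ref{eq.low}). What remains is $E_\infty[u_{l-1}-u_l;\,w_k>0]=0$. Therefore $u_{k+1}>0$ implies $u_k=1$, which gives the stated form of $\{u_k\}$. For such a profile $w_k=x-k$ when $k\le x\le k+1$, so $x\notin(k,k+\delta_k)$.

Fix $K\ge0$, write $j=m_{K+1}$, and let $\psi$ now be any smooth function compactly supported in $(K-1,K+\delta_K)$. When $x$ lies in this interval we have $x\le K$, $u_K=v>0$ and $s_K=0$. The choice $F=\psi(x)s_{K+1}$ shows that $\sigma_{K+2}=0$ there. Thus $m_{K+2}=0$ by (\ref{eq.top}), and (\ref{eq.lim}) applies. The choice $F=\psi(x)s_K$ then yields
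\begin{equation}\label{eq.bal}
E_\infty[d_K(j)\mid x]=\lambda v .
\end{equation}
Passing to the limit in $E_n[\cL(\psi(x)1\{m_{K+1}>l\})]=0$ gives
\[\lambda v\,P_\infty(j=l\mid x)=d_K(l+1)\,P_\infty(j=l+1\mid x),\qquad l\ge0 .\]
So the conditional law of $j$ is a mixture of $\pi_{K,\lambda v}$ and the point mass at $\infty$. The point mass has weight zero by (\ref{eq.bal}), since $d_K(\infty)=1>\lambda v$.

Finally let $K\ge1$, and let $F$ be a primitive of $\psi(x)$. Then (\ref{eq.stat}) and (\ref{eq.lim}) give $\gamma_K(\lambda v)=1-\lambda$. The value $v=1$ is impossible, because $\gamma_K(\lambda)+\lambda$ is the mean of $z_K$ under $\pi_{K,\lambda}$, and $z_K(0)=0$.
\end{proofof}

Call a load {\em light} if $x\to0$ in probability as $n\to\infty$. By monotonicity the light loads form an interval, whose right endpoint we denote by $\lambda_c$. Let
\[K^*=\sup\{K\ge1:\ P(\theta_K\le R<1)>0\},\]
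with $K^*=0$ if there is no such $K$.

\begin{cor}\label{cor.light}
A load is light if and only if $P_n(\qm\le1)\to1$. In that case the total occupancy converges in distribution to $\pi_{0,\lambda}$. Every $\lambda\le1/2$ is light. At any load, every limit law satisfies $x\le K^*$.
\end{cor}

\begin{proof}
The first two claims follow from Theorem~\ref{thm.phase}, since $m_2\ge1$ with positive probability in every nonzero phase. If $\lambda\le1/2$ and $v<1$ then $\gamma_K(\lambda v)<\lambda\le1-\lambda$, so $\Phi=\{0\}$. If $K>K^*$ then $\gamma_K\equiv0$.
\end{proof}

The next theorem shows that the system can retain its initial level for a very long time.

\begin{theorem}\label{thm.meta}
Fix $\lambda<1$ and $K\ge0$, and let every queue start with $K$ packets.

a) For each $\delta>0$ there is $c>0$ such that $P_n(x(t)\le K+\delta\text{ for all }t\le e^{cn})\to1$.

b) If $K\ge1$ and $\gamma_K(\lambda v)>1-\lambda$ for some $v\in(0,1)$, then there is $c>0$ such that $P_n(x(t)\ge K-1+v\text{ for all }t\le e^{cn})\to1$.
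\end{theorem}

\begin{proof}
Suppose that a function $Y$ of the state has uniformly bounded jumps, and that $\cL Y\le-c'<0$ on a strip $y_0\le Y/n\le y_1$. For small $\vartheta>0$ the process $e^{\vartheta Y}$ is then a supermartingale within the strip. Each entrance from below leads to a crossing with probability $O(e^{-\vartheta n(y_1-y_0)})$, and the mean number of jumps by time $t$ is at most $2nt$. So for small $c$ the probability of an upward crossing by time $e^{cn}$ vanishes. Part a) follows by taking $Y=nw_K$ and using Lemma~\ref{lem.gap}, since $w_K(0)=0$ and $x\le K+w_K$.

For part b) fix $J\ge1$. Discard all arrivals to queues with $K+1$ packets, and discard arrivals to queues with $K$ packets when $j=m_{K+1}$ equals $J$. By monotonicity it is enough to treat the resulting system. Let $\mathcal A$ be the generator of the birth-death process on $\{0,\dots,J\}$ with rates $\lambda v$ and $d_K(j)$. Poisson's equation provides a function $f$ and a constant $\gamma$ with
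\[\mathcal Af(j)+h_K(j)-\lambda v1\{j=J\}=\gamma,\qquad0\le j\le J .\]
Averaging in equilibrium shows that $\gamma\to\gamma_K(\lambda v)$ as $J\to\infty$. Choose $J$ so that $\gamma>\eps$.

Stop the system when $x<K-1+v$ or when some queue falls below $K-1$. Until then $u_K=x-K+1-j/n$, so by (\ref{eq.low}) the second event occurs at a rate that is exponentially small in $n$. By (\ref{eq.lim}), the drift of $nx+f(j)$ before stopping equals
\[\gamma-\eps+O(x-K+1-v)+o(1).\]
This is bounded below by a positive constant on a strip just above $x=K-1+v$. The first paragraph, applied to $Y=-nx-f(j)$, completes the proof.
\end{proof}

\section{Loads near capacity}\label{sec.heavy}

By Theorem~\ref{thm.meta}, an initially empty system keeps $x$ close to $0$ for an exponentially long time, at every load. The two theorems of this section show that the equilibrium can nevertheless lie elsewhere. The first holds for every channel distribution.

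\begin{theorem}\label{thm.levels}
Let $k$ be an integer with $1\le k\le K^*$, and let $0<\delta<1$. There is $\lambda_0<1$ such that, for each $\lambda\in(\lambda_0,1)$, the probability $P_n(x\le k-\delta)$ tends to $0$ exponentially fast in $n$.
\end{theorem}

\begin{cor}\label{cor.dich}
We have $\lambda_c<1$ if and only if $P(1/2\le R<1)>0$. If $K^*<\infty$, then $x\to K^*$ and $\qm\to K^*+1$ in probability as $n\to\infty$ and then $\lambda\to1$.
\end{cor}

\begin{proof}
The stated condition means that $K^*\ge1$. Combine Theorem~\ref{thm.levels} with Corollary~\ref{cor.light}. For $\qm$ use Theorem~\ref{thm.phase} and the bound $\pi_{K,\nu}(0)\le1-\nu$, which holds because $d_K\le1$.
\end{proof}

\begin{theorem}\label{thm.main}
Suppose that for some $\alpha\in(0,\infty)$ and all $s>0$,
\begin{equation}\label{eq.rv}
\lim_{t\downarrow0}G(st)/G(t)=s^\alpha .
\end{equation}
Fix $\zeta>1+\alpha$. Along any sequence of systems with $\lambda\to1$ and $n\ge(1-\lambda)^{-\zeta}$,
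\[E_n\bigl|(1-\lambda)x-\kappa_\alpha\bigr|\to0,\qquad\text{where}\quad\kappa_\alpha=\int_0^1\frac{ds}{1+s^\alpha}-\frac12 .\]
In particular $\lim_{\lambda\to1}\limsup_{n\to\infty}E_n|(1-\lambda)x-\kappa_\alpha|=0$.
\end{theorem}

Both proofs rely on two auxiliary results. The first converts a drift inequality into a bound on the equilibrium, and it allows the drift to change sign any number of times. Let $\Gamma Y=\frac12\cL(Y^2)-Y\cL Y$. This is half the sum of the squared jumps of $Y$, weighted by their rates.

\begin{lemma}\label{lem.scale}
Let the system be ergodic, let $Y$ be a function of the state with jumps at most $\Delta$ in size, and let $b$ be measurable with $|b|\le b_0\le1/\Delta$. Fix $c>0$ and let $\mathcal E=\{y_0\le Y/n\le y_1\}$.

a) If $\cL Y\ge b(s)\Gamma Y+b_0^2\Delta^3+c$ on $\mathcal E$ whenever $|s-Y/n|\le\Delta/n$, then
\[E_n\Bigl[\exp\Bigl(n\int_{Y/n}^{y_1}b\Bigr);\,\mathcal E\Bigr]\le6\Delta/c .\]

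b) If $\cL Y\le b(s)\Gamma Y-b_0^2\Delta^3-c$ on $\mathcal E$ whenever $|s-Y/n|\le\Delta/n$, then
\[E_n\Bigl[\exp\Bigl(-n\int_{y_0}^{Y/n}b\Bigr);\,\mathcal E\Bigr]\le6\Delta/c .\]
\end{lemma}

\begin{proof}
Let $S$ have derivative $S'(t)=\exp(n\int_{t/n}^{y_1}b)$ for $t\le ny_1+\Delta$, and let $S$ be constant afterwards. Consider a state in $\mathcal E$, and let $b^*$ be the supremum of $b$ within distance $\Delta/n$ of $Y/n$. Since $|e^{-w}-1+w|\le w^2$ for $|w|\le1$, each jump $\xi$ of $Y$ satisfies
\[S(Y+\xi)-S(Y)\ge S'(Y)\bigl(\xi-b^*\xi^2/2-b_0^2\Delta^3/3\bigr).\]
Hence $\cL S(Y)\ge cS'(Y)$ on $\mathcal E$. The bounded function $F=\max\{S(Y),S(ny_0)\}$ therefore satisfies $\cL F\ge cS'(Y)$ on $\mathcal E$. If $Y<ny_0$ then $\cL F\ge0$. If $Y>ny_1$ then $\cL F\ge-2e\Delta$, because $S'\le e$ on $[ny_1-\Delta,\infty)$. Part a) follows from $E_n[\cL F]=0$. Part b) is part a) for $-Y$ and the function $s\mapsto-b(-s)$.
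\end{proof}

The total occupancy is not a suitable choice of $Y$, because its drift depends on how the packets are arranged. We use two weighted versions of it, distinguished by a sign $\pm$. Let $0<\beta\le1/2$. Let $N$ be a positive integer for the plus sign, and let $N=\infty$ for the minus sign. Define
\[a_k=(1\pm\beta)^{\min\{k,N\}},\qquad k\ge1,\]
and let $\phi$ be the continuous function with $\phi(0)=0$ and slope $\phi'=a_k$ on $[k-1,k)$. We give it slope $a_1$ on the negative axis. For the rest of this section put
\[Z=\sum_i\phi(q_i),\qquad y=\phi^{-1}(Z/n),\qquad K=\lfloor y\rfloor+1,\qquad v=y-\lfloor y\rfloor,\qquad j=m_{K+1}.\]
By Jensen's inequality, $y\le x$ for the minus sign and $x\le y\le\qm$ for the plus sign.

\begin{lemma}\label{lem.drift}
Let $B\ge1$ satisfy $\sup_ka_k\le B$ and $a_K\ge1/B$. For the plus sign assume that $\qm<N$ and $\beta(K-1)\ge1$. Then
\begin{gather}
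\frac1n\sum_ia_{q_i+1}=a_K(1\pm\beta v),\label{eq.arr}\\
v\le u_K-u_{K+1}+(B/\beta)u_{K+1},\qquad u_K\ge\beta v/B,\qquad u_{K-1}\ge\beta/B,\label{eq.count}\\
\pm\bigl(\cL Z/a_K+\eps-h_K(j)\bigr)\le\beta\bigl(v-d_K(j)\bigr)+e_K,\label{eq.fine}\\
\pm\bigl(\cL Z/a_K+\eps\bigr)\le3\beta+e_{K-1},\label{eq.crude}
\end{gather}
where $e_0=0$ and $e_k=1-E[M_{m_k}]+B(1-p_{k-1})^{m_k}$ for $k\ge1$.
\end{lemma}

\begin{proof}
For integers $q<N$ we have $a_{q+1}=a_1\pm\beta\phi(q)$. Averaging over the queues and using $\phi(y)=\phi(K-1)+va_K$ gives (\ref{eq.arr}).

Every queue satisfies $\phi(q_i)-\phi(k-1)\le(B/\beta)a_k$ for $k\ge1$. For the minus sign this follows by summing a geometric series, and for the plus sign it follows from $\phi(q_i)\le B/\beta$ and $a_k\ge1$. The left side equals $a_k$ if $q_i=k$, and it is nonpositive if $q_i<k$. Averaging with $k=K$, and with $k=K-1$ when $K\ge2$, gives (\ref{eq.count}).

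Let $\rho=a_{q_I}/a_K$, with $\rho=0$ if $q_I=0$. Then
\[\cL Z/a_K=\lambda(1\pm\beta v)-E[R_I\rho].\]
Recall $M$ and $M'$ from Section~\ref{sec.model}. For the minus sign, $R_I\rho\le(1-\beta)M$ when $M\ge\theta_K$. Otherwise $R_I\rho\le1$ if $q_I\ge K$, and $R_I\rho\le B$ in any case. By (\ref{eq.low}),
\[E[R_I\rho]\le(1-\beta)d_K(j)+1-z_K(j)+e_K=1-h_K(j)-\beta d_K(j)+e_K .\]
For the plus sign, $a_k/k$ is nondecreasing on $K-1\le k\le N$. Write $R_I\rho=(q_IR_I)(\rho/q_I)$. When $M\ge\theta_K$ we have $q_I\ge K+1$ and $q_IR_I\ge(K+1)M$, so $R_I\rho\ge(1+\beta)M$. Similarly $R_I\rho\ge M'$ whenever $q_I\ge K$. Therefore
\[E[R_I\rho]\ge1-h_K(j)+\beta d_K(j)-e_K .\]
This proves (\ref{eq.fine}). Arguing instead on the event $q_I\ge K-1$ gives $E[R_I\rho]\le(1-\beta)^{-1}+e_{K-1}$ for the minus sign, and $E[R_I\rho]\ge(1+\beta)^{-1}-e_{K-1}$ for the plus sign. This proves (\ref{eq.crude}).
\end{proof}

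In both proofs below $Y=Z+o(n)$ uniformly, and $\phi'$ is bounded away from $0$ and $\infty$ on the range considered. We apply Lemma~\ref{lem.scale} with $b(\phi(t))=\hat b(t)/\phi'(t)$ on a neighborhood of that range, for a function $\hat b$ to be specified, and with $b=0$ elsewhere. Integrals of $b$ then become integrals of $\hat b$, and $\phi^{-1}(Y/n)=y+o(1)$. The hypothesis of the lemma concerns the quantity
\[\Theta=\cL Y-\hat b(y')\,\Gamma Y/\phi'(y'),\qquad y'=y+o(1).\]
We write $\dist{y}$ for the distance from $y$ to the nearest integer. Given a small $\eta>0$, let $\chi$ be a smooth function with period $1$ and values in $[0,1]$, equal to $0$ where $\dist{y}\le\eta$ and to $1$ where $\dist{y}\ge2\eta$. A transition changes $y$ by $O(1/n)$, so it can change $K$ only if $\chi(y)$ vanishes both before and after it.

\bigskip
\begin{proofof}{Theorem~\ref{thm.levels}}
Use the minus sign. Take $\eta$ small in terms of $k$ and $\delta$, as specified at the end. Choose $J\ge1$ so that $d_K(j)\ge1-\eta$ for $j>J$ and $K\le k$. Since $k\le K^*$, the finitely many numbers $h_K(j)$ with $1\le j\le J$ and $1\le K\le k$ are positive. Take $\beta$ small compared with these numbers, with $\eta$ and with $1/k$. In particular $a_k\ge0.9$. Set $\lambda_0=1-\beta\eta$ and
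\[Y=Z+2\beta\chi(y)\,1\{j\ge1,\ K\le k\}.\]

Consider states with $Y/n\le\phi(k-\eta)$, so that $K\le k$. If $\dist{y}<\eta/2$ then $\cL Y=\cL Z\ge-4\beta$ for large $n$, by (\ref{eq.count}) and (\ref{eq.crude}). Otherwise $e_K=o(1)$ by (\ref{eq.count}). The variable $j$ moves from $1$ to $0$ at rate at most $1$. It moves from $0$ to $1$ at rate $\lambda u_K$, which is at least $\lambda v$ by (\ref{eq.count}). Hence (\ref{eq.fine}) gives
\[\cL Y+o(1)\ge\begin{cases}
-\eps+\beta v\,(2\lambda\chi(y)-1)&\text{if }j=0,\\
0.9\,h_K(j)-\eps-3\beta&\text{if }1\le j\le J,\\
-\eps+a_K\beta(1-\eta-v)&\text{if }j>J.
\end{cases}\]
For large $n$ it follows that $\cL Y\ge-4\beta$ in all the states considered, and that $\cL Y\ge0.4\,\beta\dist{y}$ when $\dist{y}\ge4\eta$.

The jumps of $Y$ are at most $1+2\beta$. By (\ref{eq.arr}) its mean jump at an arrival is $1-O(k\beta)$. Thus $1/3\le\Gamma Y/\phi'(y')\le2$. Let
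\[\hat b(y)=\beta\dist{y}/10\ \text{ if }\dist{y}\ge5\eta,\qquad\hat b(y)=-15\beta\ \text{ otherwise}.\]
Then $\Theta\ge\beta\eta-o(1)$, whereas $b_0^2\Delta^3=O(\beta^2)$. So Lemma~\ref{lem.scale}.a applies on $[0,\phi(k-\eta)]$ with $c=\beta\eta/2$. For $0\le t\le k-\delta/2$,
\[\int_t^{k-\eta}\hat b\ \ge\ \beta\bigl(\delta^2/80-O(k\eta)\bigr),\]
with an absolute implied constant. Choose $\eta$ so that the right side is positive. Then $P_n(y\le k-\delta)$ is exponentially small in $n$, and the theorem follows because $x\ge y$.
\end{proofof}

To identify the constant of Theorem~\ref{thm.main} we need the loss of capacity at high levels. Define
\[g(z)=\int_0^1(1-z)^{s^\alpha}ds-(1-z),\qquad0\le z\le1 .\]
This function is continuous, it is positive on $(0,1)$, it vanishes at both endpoints, and $\int_0^1g=\kappa_\alpha$. Integrating the tail of $(K+1)(1-M_j)$ shows that, with $z=z_K(j)$ and $K$ large,
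\[(K+1)h_K(j)=\int_0^1(1-z)^{r_K(s)}ds-(1-z),\qquad r_K(s)=\frac{\ln(1-G(s/(K+1)))}{\ln(1-G(1/(K+1)))}.\]
Under (\ref{eq.rv}) we have $p_K\to0$ and $r_K(s)\to s^\alpha$. Dominated convergence gives
\begin{equation}\label{eq.g}
\lim_{K\to\infty}\ \sup_j\bigl|Kh_K(j)-g(z_K(j))\bigr|=0 .
\end{equation}

\begin{proofof}{Theorem~\ref{thm.main}}
Write $\kappa=\kappa_\alpha$. By (\ref{eq.rv}), $G(s\eps)=\eps^{\alpha+o(1)}$ for each fixed $s>0$. So $n\eps G(s\eps)$ grows at least like a positive power of $1/\eps$. Since $1-E[M_m]\le s\eps+(1-G(s\eps))^m$, it follows that
\begin{equation}\label{eq.many}
(1-G(s\eps))^m=o(\eps)\quad\text{and}\quad1-E[M_m]=o(\eps)\qquad\text{if }\liminf m/(n\eps)>0 .
\end{equation}
In particular $\eps_n\sim\eps$ in Lemma~\ref{lem.mom}. Thus $\eps x$ is uniformly integrable, and it suffices to prove convergence in probability.

\smallskip
{\em Choice of $Y$ and $\hat b$.} Fix $0<\delta<\kappa/4$ and $T\ge3$, and put
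\[U_\pm(t)=-1\pm3\delta+\frac{\kappa\pm\delta}{t},\qquad t_\pm=\frac{\kappa\pm\delta}{1\mp3\delta}.\]
The function $U_\pm$ is positive to the left of $t_\pm$ and negative to the right. We choose further constants in the following order; none depends on $n$ or $\eps$.
\begin{itemize}\itemsep0pt
\item $\Lambda_0\ge2$ such that $|g(z)-g(z')|\le\delta+\Lambda_0|z-z'|$ for all $z,z'$.
\item $\tau\in(0,\kappa/4)$ such that $\int_\tau^{t_-}U_->10\Lambda_0+1$. We set $\Lambda=\Lambda_0/\tau$.
\item $\eta$ such that $3\Lambda\int_0^1(1-\chi)\le\delta$, and $A$ such that $2\Lambda(w-Aw^3)\le\delta$ for all $w\ge0$.
\item $T'>3T$ such that $p_1e^{\Lambda(T'/2-T)}>4$.
\end{itemize}
Let $\beta=\Lambda\eps$, and for the plus sign let $N=\lceil T'/\eps\rceil$. On states with $\eps K\le3T$ the number $B$ of Lemma~\ref{lem.drift} can then be taken constant. With $z=z_K(j)$ define
\[f=\frac{A\beta a_K}{p_K}\,\chi(y)\,\bigl((v-z)^+\bigr)^2\,1\{\tau/2\le\eps K\le2T\},\qquad Y=Z\pm f .\]
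We have $f=O(\eps/G(\eps))=o(n)$. A unit change of $j$ changes $z$ by at most $p_K$, and a change of order $1/n$ in $y$ changes $f$ by $o(\eps)$. So the jumps of $f$ are $O(\eps)$, and those of $Y$ are bounded. Extend $g$ with period $1$, and let
\[\hat b(y)=\eps\Bigl(-1+\frac{g(y)\pm\delta}{\eps y}\pm\bigl(2\delta+3\Lambda(1-\chi(y))\bigr)\Bigr)\qquad\text{if }\eps y\ge\tau .\]
For the minus sign let $\hat b(y)=-10\beta$ if $\eps y<\tau$.

We claim that
\begin{equation}\label{eq.claim}
\limsup\ \pm\Theta/(\eps a_K)\le-\delta
\end{equation}
along every sequence of states and points $y'=y+o(1)$ with $\limsup\eps y\le T$ and, for the plus sign, $\liminf\eps y\ge\kappa$. By passing to a subsequence we may assume that $v$ and $z$ converge, that $\eps K\to t$, and that $\eps(\qm-K)\to\ell\in[0,\infty]$. We may also assume that $\eps y'<\tau$ holds always or never. Whenever Lemma~\ref{lem.drift} applies, (\ref{eq.count}) and (\ref{eq.many}) give $e_{K-1}=o(\eps)$. They also give $e_K=o(\eps)$ if $\lim v>0$.

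\smallskip
{\em Drift of the correction.} If $\eps K<\tau/2$ then $\cL f=0$. We show that if $\eps K\ge\tau/2$ and Lemma~\ref{lem.drift} applies, then
\begin{equation}\label{eq.f}
\cL f/(\beta a_K)\le-2A\chi(y)\bigl((v-z)^+\bigr)^3+o(1).
\end{equation}
If $\lim\dist{y}<\eta$ or $\lim z>\lim v$, then $f$ vanishes before and after any transition, and (\ref{eq.f}) is clear. Otherwise $\lim v\ge\eta$ and $\lim z\le1-\eta$. So $jp_K$ is bounded and $u_{K+1}=o(\eps)$. By (\ref{eq.count}), $j$ increases at rate
\[\lambda(u_K-u_{K+1})\ge v-o(1).\]
It decreases at rate at most $P(q_I=K+1)\le P(M\ge\theta_KM')$. By (\ref{eq.many}), $1-M'=o(\eps)$ in probability. So for every $s>0$ the latter rate is at most
\[z+j\Bigl(G\Bigl(\frac{1+s}{K+1}\Bigr)-p_K\Bigr)+o(1)=z+jp_K\bigl((1+s)^\alpha-1\bigr)+o(1).\]
Since $s$ is arbitrary, this rate is at most $z+o(1)$. An increase of $j$ lowers $((v-z)^+)^2$ by $2p_K(1-z)(v-z)^++o(p_K)$, and a decrease of $j$ raises it by an amount of the same form. Inequality (\ref{eq.f}) follows because $1-z\ge(v-z)^+$.

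We now verify (\ref{eq.claim}) in three cases.

\smallskip
{\em Case 1: $\eps y'<\tau$.} Only the minus sign occurs. By (\ref{eq.crude}) and (\ref{eq.f}), $\cL Y/a_K\ge-\eps-3\beta-o(\eps)$. By (\ref{eq.arr}) and Jensen's inequality, the arrivals alone give $\Gamma Y/a_K^2\ge1/2-o(1)$. Hence $\Theta/(\eps a_K)\ge2\Lambda-1-o(1)$, which implies (\ref{eq.claim}).

\smallskip
{\em Case 2: $\eps y'\ge\tau$ and $\ell>0$.} Here $\beta K\to\Lambda t\ge2$. We show that $\limsup\pm\cL Z/a_K<0$. This is enough, since all other terms of $\Theta$ are $O(\eps)$. The arrival term of $\cL Z/a_K$ is $1-o(1)$ for the minus sign. For the plus sign it is at most $1+o(1)$, because $a_{q+1}\le a_1+\beta\phi(q)$ for all $q$. It remains to estimate the departure term $E[R_I\rho]$.

Suppose first that the sign is plus and $\qm\ge N$. With probability $p_1$ a given longest queue has rate at least $1/2$, and then $R_I\ge1/2$ and $q_I\ge N/2$. Thus $E[R_I\rho]\ge(p_1/2)(1+\beta)^{N/2-K}$, which eventually exceeds $2$.

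In the remaining situations Lemma~\ref{lem.drift} applies. By (\ref{eq.low}), (\ref{eq.count}) and (\ref{eq.many}), with probability tending to $1$ we have $q_I\ge K-1$ and $q_IR_I\ge(1-o(1))K$. On this event, with $D=\eps(q_I-K)^+$,
\[R_I\rho\le e^{-\Lambda D}+o(1)\ \text{ (minus sign)},\qquad R_I\rho\ge\frac{e^{\Lambda D}}{1+D/t}-o(1)\ \text{ (plus sign)}.\]
Both functions of $D$ equal $1$ at $D=0$. The first is strictly decreasing, and the second is strictly increasing since $\Lambda t>1$. Fix $\ell'\in(0,\ell)$. With probability bounded away from zero the weight of a longest queue exceeds $K+\ell'/\eps$, which forces $D\ge\ell'$. So $\limsup E[R_I\rho]<1$ for the minus sign and $\liminf E[R_I\rho]>1$ for the plus sign, as required.

\smallskip
{\em Case 3: $\eps y'\ge\tau$ and $\ell=0$.} Lemma~\ref{lem.drift} applies. We first show that $\Gamma Y/a_K^2\to1$. As in Case 2, $q_I\ge K-1$ and $q_IR_I\ge(1-o(1))K$ with probability tending to $1$. Since $\ell=0$, both $R_I$ and the bounded variable $\rho$ tend to $1$ in probability. Departures therefore contribute $1/2+o(1)$. The numbers $a_{q_i+1}/a_K$ are bounded, and their average is $1+o(1)$ by (\ref{eq.arr}). They are all at most $1+o(1)$ for the plus sign, and all at least $1-o(1)$ for the minus sign. Their mean square thus tends to $1$, and arrivals also contribute $1/2+o(1)$.

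Suppose that $\lim v>0$, and put $w=(v-z)^+$. Combining (\ref{eq.fine}), (\ref{eq.g}), (\ref{eq.f}) and $d_K(j)=z-o(1)$, we obtain
\begin{align*}
\pm\Bigl(\frac{\cL Y}{\eps a_K}+1-\frac{g(v)}t\Bigr)
&\le\frac{|g(z)-g(v)|}t+\Lambda(v-z)-2A\Lambda\chi(y)w^3+o(1)\\
&\le\frac\delta t+2\Lambda\bigl(w-A\chi(y)w^3\bigr)+o(1)\\
&\le\frac\delta t+\delta+3\Lambda(1-\chi(y))+o(1).
\end{align*}
The second line uses $\Lambda_0/t\le\Lambda$ and $|z-v|+(v-z)=2w$. If $\lim v=0$, then $\chi(y)=0$, $\cL f=0$ and $g(v)\to0$, so the same final bound follows from (\ref{eq.crude}). On the other hand, by continuity of $g$ and $\chi$,
\[\pm\Bigl(\frac{\hat b(y')}\eps+1-\frac{g(v)}t\Bigr)=\frac\delta t+2\delta+3\Lambda(1-\chi(y))+o(1).\]
Subtracting, and using $\Gamma Y/(a_K\phi'(y'))\to1$, gives (\ref{eq.claim}).

\smallskip
{\em Conclusion.} Since (\ref{eq.claim}) holds along every sequence, it holds uniformly over the states concerned. Also $b_0^2\Delta^3=O(\eps^2)$. So Lemma~\ref{lem.scale} applies with $c$ equal to a constant multiple of $\eps$. Averaging the periodic terms of $\hat b$ shows that, uniformly in $\tau\le t_0\le t_1\le T$,
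\[\pm\int_{t_0/\eps}^{t_1/\eps}\hat b(y)\,dy\le\pm\int_{t_0}^{t_1}U_\pm(t)\,dt+o(1).\]

For the minus sign use Lemma~\ref{lem.scale}.a on $[0,\phi(t_-/\eps)]$. The levels below $\tau/\eps$ contribute at least $-10\Lambda_0$ to any integral of $\hat b$. By the choice of $\tau$, the integral of $\hat b$ from $t_0/\eps$ to $t_-/\eps$ is bounded below by a positive constant $c'$, uniformly in $0\le t_0\le t_--\delta/2$. Since $n\ge1/\eps$,
\[P_n(\eps x\le t_--\delta)\le P_n(\eps y\le t_--\delta)=O(\eps^{-1}e^{-c'n})\to0 .\]

For the plus sign use Lemma~\ref{lem.scale}.b on $[\phi(t_+/\eps),\phi(T/\eps)]$. In the same way it gives $P_n(t_++\delta\le\eps y\le T-1)\to0$. Since $x\le y\le\qm$, Lemma~\ref{lem.mom} yields
\[\limsup P_n(\eps x\ge t_++\delta)\le\limsup P_n(\eps\qm>T-1)\le C/(T-1).\]
Let $T\to\infty$ and then $\delta\to0$. Both $t_+$ and $t_-$ tend to $\kappa$, and the proof is complete.
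\end{proofof}

The equilibrium level is thus set by the average of $g$. The maximum $\bar g$ of $g$ gives a wider range of metastable levels.

\begin{cor}\label{cor.meta}
Assume (\ref{eq.rv}) and let $\delta>0$. If $\lambda$ is close enough to $1$, then the hypothesis of Theorem~\ref{thm.meta}.b holds for every $K$ with $1\le K\le(\bar g-\delta)/(1-\lambda)$.
\end{cor}

\begin{proof}
Let $\nu\in(0,1)$ maximize $g$. We have $\pi_{K,\nu}(j)/\pi_{K,\nu}(j-1)=\nu/d_K(j)$ and $|d_K-z_K|\le1/K$, while $z_K$ increases in steps of at most $p_K\to0$. So under $\pi_{K,\nu}$ the variable $z_K(j)$ tends to $\nu$ in probability as $K\to\infty$. By (\ref{eq.g}), $\gamma_K(\nu)>(\bar g-\delta)/K$ for all but finitely many $K$. For each remaining $K$ the number $\gamma_K(\nu)$ is positive, so it exceeds $1-\lambda$ when $\lambda$ is close to $1$. Take $v=\nu/\lambda$.
\end{proof}

\section{Final remarks}\label{sec.final}

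For uniformly distributed $R$ we have $g(z)=z/\ln\frac1{1-z}-(1-z)$, with average $\ln2-1/2\approx0.193$ and maximum $\bar g\approx0.298$. Take $\lambda$ close to $1$ and then $n$ large. A system that starts empty shows an average queue length near $0$ for an exponentially long time. A system that starts with $0.29/(1-\lambda)$ packets per queue also keeps that level for an exponentially long time. The equilibrium value, which by Little's law is asymptotically the mean packet delay as well, is about $0.193/(1-\lambda)$. A simulation whose length is polynomial in $n$ would miss it from either starting point. Ties between positive weights have probability zero in this example, so the tie-breaking rule plays no part.

The large occupancy is due to the policy. Given $\lambda<r<1$, declare a channel connected when $R\ge r$ and apply LCQ. By the coupling of Section~\ref{sec.model}, this system is dominated by an on/off system that, after a change of time scale, has load $\lambda/r$. Its total equilibrium occupancy is tight by Corollary~\ref{cor.light}. The comparison with LCQ proposed in~\cite{AD} is thus valid for this threshold policy, which requires a bound on the load. It fails for max-weight, which sometimes prefers a channel below the threshold.

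Several questions remain. At a given load above $\lambda_c$, Theorem~\ref{thm.phase} lists the possible phases, but we have not shown which one is selected, nor that the equilibrium converges along the full sequence of system sizes. The value of $\lambda_c$ is unknown when $K^*\ge1$. We have also not treated unbounded rates, heterogeneous users, or the variant of the model in which a channel keeps its rate until the packet in service is completed.

\begin{thebibliography}{99}\itemsep0pt
\bibitem{AD} M.~Alanyali and M.~Dashouk. Occupancy distributions of homogeneous queueing systems under opportunistic scheduling. arXiv:0810.0135, 2008.
\bibitem{Andrews} M.~Andrews, K.~Kumaran, K.~Ramanan, A.~Stolyar, R.~Vijayakumar and P.~Whiting. Scheduling in a queuing system with asynchronously varying service rates. {\em Probab. Engrg. Inform. Sci.} 18, 2004.
\bibitem{AFRT} N.~Antunes, C.~Fricker, P.~Robert and D.~Tibi. Stochastic networks with multiple stable points. {\em Ann. Probab.} 36, 2008.
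\bibitem{DS} A.~B.~Dieker and T.~Suk. Randomized longest-queue-first scheduling for large-scale buffered systems. {\em Adv. Appl. Probab.} 47, 2015.
\bibitem{ES} A.~Eryilmaz and R.~Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. {\em Queueing Systems} 72, 2012.
\bibitem{GMT} A.~Ganti, E.~Modiano and J.~N.~Tsitsiklis. Optimal transmission scheduling in symmetric communication models with intermittent connectivity. {\em IEEE Trans. Inform. Theory} 53, 2007.
\bibitem{GHK} R.~J.~Gibbens, P.~J.~Hunt and F.~P.~Kelly. Bistability in communication networks. In {\em Disorder in Physical Systems}, Oxford University Press, 1990.
\bibitem{Kurtz} T.~G.~Kurtz. Averaging for martingale problems and stochastic approximation. In {\em Applied Stochastic Analysis}, Springer, 1992.
\bibitem{Neely} M.~J.~Neely. Delay analysis for max weight opportunistic scheduling in wireless systems. {\em IEEE Trans. Automat. Control} 54, 2009.
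\bibitem{OT} S.~Olesker-Taylor. Metastability in loss networks with dynamic alternative routing. arXiv:2008.08691, 2020.
\bibitem{Stolyar} A.~L.~Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. {\em Ann. Appl. Probab.} 14, 2004.
\bibitem{TE} L.~Tassiulas and A.~Ephremides. Dynamic server allocation to parallel queues with randomly varying connectivity. {\em IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{VBS} P.~van de Ven, S.~Borst and S.~Shneer. Instability of MaxWeight scheduling algorithms. In {\em Proc. IEEE INFOCOM}, 2009.
\end{thebibliography}

\end{document}
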